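# Recovery Time of a Constant Angular Velocity Observed on Large Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long $k$ columns of a noisy rotation of $\mathbb R^n$ must be watched before the whole angular velocity is known. The velocity is constant and Gaussian, normalised so that its frequencies fill $[-2,2]$. The observation is continuous, $k=o(n)$, and the observation time is $T\sim\tau n/k$. We compute the limit of the optimal relative mean square error when the noise decorrelates the columns at a rate $\gamma_n$ that converges, with $\log(1/\gamma_n)=o(T)$. If $\gamma_n\to0$, the limit does not depend on how fast the noise vanishes, and it is zero exactly when $\tau\ge2$. Just below this threshold it is equivalent to $\frac{8}{9\pi^2}(2-\tau)^3$. The restriction on $\gamma_n$ has the right scale: if $\log(1/\gamma_n)/T\to\infty$, every $\tau>0$ is enough.

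## I. Introduction

When only $k$ columns of a rotation are recorded, the angular velocity splits into a horizontal part, which moves these columns, and a vertical part, which does not. Boulanger, Said, Le Bihan and Manton [1] set up the corresponding filtering problem on the Stiefel manifold $V_{n,k}$. Their simulations on the sphere $V_{3,1}$ show that the vertical part is eventually learnt, because the vertical space travels with the observation. We ask how long this takes in high dimension, where almost all the components are vertical at any given instant.

We treat a constant Gaussian velocity with frequencies in $[-2,2]$, and $k=o(n)$. The noise is assumed to vanish, but not exponentially fast in $n/k$. Counting the degrees of freedom of $k$ signals in the band $[-2,2]$ suggests that a time $\frac\pi2 n/k$ should be enough. It is not. The critical time is $2n/k$, and the optimal relative error vanishes there with a cubic law (Theorem 3). Before that time, the error has the same positive limit for all such noise levels. Theorem 2 gives this limit through two integral equations, and also covers non-vanishing noise. Theorem 4 shows that noise which is small enough on the exponential scale removes the threshold.

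The reduction to an additive model by anti-development comes from [1], [2], and the Gaussian form of the posterior is classical [3]. The recent filter of [4] estimates the position on $V_{n,k}$, not the velocity. For orthogonal linear systems with additive noise, least squares is known to be accurate after a time of order $n\log n$, with unspecified constants [5]. Stability inference for large symmetric random drifts is studied in [6].

For non-vanishing noise, our equations are a continuous-time form of the Marčenko–Pastur law for linear time series [7], which is related to random matrices with a variance profile [8]. These results need summable correlations or bounded variances, and both conditions fail when the noise vanishes. The vanishing-noise limit is the contribution of this paper, and to our knowledge it is new. Comparing a density of frequencies with $T/2\pi$ is Landau's idea [9], and Gram matrices of trajectories whose length is proportional to the dimension appear in [10]. The threshold occurs when a semicircle reaches a maximal density, as in the Douglas–Kazakov transition [11].

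Section II collects the geometric facts, and Section III reduces the optimal error to the spectrum of an $n\times n$ information matrix. Section IV finds the limit of this spectrum. Section V derives the error and the threshold, and Section VI treats exponentially small noise.

## II. Geometry of the observed process

Let $V_{n,k}=\{P\in\mathbb R^{n\times k}:P^\top P=I_k\}$. The space $\mathfrak{so}(n)$ of skew-symmetric matrices has dimension $d=n(n-1)/2$, scalar product $\langle X,Y\rangle=\frac12\operatorname{tr}X^\top Y$ and norm $|X|$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm.

For $P\in V_{n,k}$ and $Q=PP^\top$, the orthogonal projection of $\mathfrak{so}(n)$ onto the horizontal space is
$$H_PX=QX+XQ-QXQ.$$
It satisfies $(H_PX)P=XP$, and $H_PX$ is a linear function of $XP$.

Let $w$ be a Brownian motion in $\mathfrak{so}(n)$ with variance $\sigma^2>0$ per coordinate, and put
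$$\gamma_n=(n-1)\sigma^2/2 .$$
Brownian motion on $V_{n,k}$ solves $d\tilde P=(\circ dw)\tilde P=-\gamma_n\tilde P\,dt+dw\,\tilde P$. Started from the uniform law, it is stationary and
$$\mathbb E\big[\tilde P_t^{jb}\tilde P_s^{lc}\big]=n^{-1}\delta_{jl}\delta_{bc}\,e^{-\gamma_n|t-s|}.\tag{1}$$

Splitting $dw\,P$ along $Q$ and $I-Q$ shows that the same law is obtained from a standard $n\times k$ Brownian motion $B$ through
$$d\tilde P=-\gamma_n\tilde P\,dt+\sigma\big(dB-\Gamma(\tilde P)\,dB\big),\qquad \Gamma(P)M=PP^\top M-\tfrac1{\sqrt2}P(P^\top M-M^\top P).\tag{2}$$
For $n\times k$ matrices $G,G'$, the maps $M\mapsto GG'^\top M$ and $M\mapsto GM^\top G'$ on $\mathbb R^{n\times k}$ have Hilbert–Schmidt norms $\sqrt k\|GG'^\top\|$ and $\|G\|\|G'\|$. Hence, whenever $\|P\|_{\rm op},\|P'\|_{\rm op}\le1$,
$$\|\Gamma(P)\|\le Ck,\qquad\|\Gamma(P)-\Gamma(P')\|\le C\sqrt k\,\|P-P'\|.\tag{3}$$

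## III. Filtering a constant angular velocity

### A. Observation model

As in [1], we observe on $[0,T]$ the solution of
$$dP_t=(x\,dt+\circ dw_t)P_t.$$
The velocity $x\in\mathfrak{so}(n)$ is constant, with independent $N(0,1/n)$ entries above the diagonal. The variables $x$, $w$ and $P_0$ are independent. The optimal relative error is
$$\mathcal E_n=\frac{\mathbb E|x-\hat x|^2}{\mathbb E|x|^2},\qquad \hat x=\mathbb E[x\mid P_t,\ t\le T].$$
By orthogonal invariance it does not depend on $P_0$, which we take uniform.

By Wigner's theorem and the Bai–Yin theorem [12], almost surely $\|x\|_{\rm op}\to2$ and the empirical spectral measure of $-\mathrm ix$ tends to the semicircle density $\frac1{2\pi}\sqrt{(4-\lambda^2)_+}$.

The parameters $k,T,\sigma$ depend on $n$. In Sections IV and V we assume
$$\frac kn\to0,\qquad\frac{kT}n\to\tau\in(0,\infty),\qquad\gamma_n\to\gamma\in[0,\infty),\qquad\frac{\log(1/\gamma_n)}T\to0.\tag{H}$$
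In particular $T\to\infty$. For fixed $k$, (H) allows any polynomial decay of $\gamma_n$, and even $\gamma_n=e^{-n^{0.99}}$.

### B. The exact solution

Write the anti-development in Itô form as $dz=H_P(x\,dt+dw)$. It is a function of the observation, since $(x\,dt+dw)P=dP+\gamma_nP\,dt$. Define the information matrix
$$A=\frac1{n\sigma^2}\int_0^TP_tP_t^\top dt,$$
with eigenvalues $a_1,\dots,a_n$.

**Proposition 1.** *We have $\hat x=\big(n\sigma^2+\int_0^TH_{P_t}dt\big)^{-1}z_T$, and for all values of the parameters*
$$0\le\mathcal E_n-\frac1d\,\mathbb E\sum_{j<l}\frac1{1+a_j+a_l}\le\frac{2k}{n-1}.$$

*Proof.* Adding the drift $H_Px$ to $w$ adds the drift $xP$ to $P$. By Girsanov's theorem, the likelihood is therefore
$$\exp\Big(\sigma^{-2}\langle x,z_T\rangle-\tfrac12\sigma^{-2}\int_0^T\langle x,H_{P_t}x\rangle dt\Big).$$
So the posterior is Gaussian, with the stated mean and with precision $n(1+\mathcal A-\mathcal B)$, where
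$$\mathcal AX=AX+XA,\qquad\mathcal BX=\frac1{n\sigma^2}\int_0^TQ_tXQ_t\,dt.$$
Thus $\mathcal E_n=d^{-1}\mathbb E\operatorname{tr}(1+\mathcal A-\mathcal B)^{-1}$. The eigenvalues of $\mathcal A$ are the $a_j+a_l$ with $j<l$.

The maps $X\mapsto QXQ$ and $X\mapsto QX+XQ-2QXQ$ are orthogonal projections, so $0\le\mathcal B\le\mathcal A/2$. The operator $\mathcal M=(1+\mathcal A)^{-1/2}\mathcal B(1+\mathcal A)^{-1/2}$ therefore satisfies $1\le(1-\mathcal M)^{-1}\le1+2\mathcal M$. In an eigenbasis of $A$,
$$\operatorname{tr}\mathcal M=\frac1{n\sigma^2}\int_0^T\sum_{j<l}\frac{Q_{jj}Q_{ll}-Q_{jl}^2}{1+a_j+a_l}\,dt\le\frac k2\sum_j\frac{a_j}{1+a_j}\le\frac{kn}2 .$$
The difference in the statement lies between $0$ and $2\,\mathbb E\operatorname{tr}\mathcal M/d$, which gives the bound. ∎

## IV. Spectrum of the information matrix

In this section $x=x_n$ is deterministic, with bounded operator norm. The empirical spectral measure of $-\mathrm ix$ tends to a continuous, compactly supported density $\rho$. We assume (H) and fix $\zeta>0$.

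### A. The limit equations

Put $\theta=\tau/2\pi$ and $K_\gamma(u)=1/(u^2+\gamma^2)$. Define
$$(p,q)=\begin{cases}(\rho,\ \theta)&\text{if }\gamma>0,\\ \big((\rho-\theta)_+,\ (\theta-\rho)_+\big)&\text{if }\gamma=0,\end{cases}$$
and consider, for functions $r,s\ge0$ on $\mathbb R$, the system
$$r=\frac p{1+\zeta K_\gamma*s},\qquad s=\frac q{1+\zeta K_\gamma*r}.\tag{4}$$

**Proposition 2.** *System (4) has a unique solution $(r_\zeta,s_\zeta)$, up to null sets. Moreover $\int r_\zeta\to\int p$ as $\zeta\to0$.*

*Proof.* The function $K_\gamma*q$ is finite on $\{p>0\}$, and $K_\gamma*p$ is finite on $\{q>0\}$. For $\gamma=0$, this holds because these sets are open and disjoint.

Start from $r=p$ and apply the two equations alternately. The iterates of $r$ decrease and those of $s$ increase. By dominated convergence, their limits form a solution $(r^*,s^*)$. By induction, any solution satisfies $r\le r^*$ and $s\ge s^*$.

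Any solution also satisfies
$$\int(p-r)=\zeta\iint K_\gamma(\lambda-\omega)r(\lambda)s(\omega)\,d\lambda\,d\omega=\int(q-s)<\infty .$$
Hence $\int(r^*-r)=-\int(s-s^*)$, and both sides vanish. The last claim follows from $p/(1+\zeta K_\gamma*q)\le r_\zeta\le p$. ∎

### B. Extraction of a Gaussian matrix

The law of $w$ is invariant under conjugation, so $P_t=e^{tx}\tilde P_t$ with $\tilde P$ as in Section II. Choose an orthonormal basis with $xv_j=\mathrm i\lambda_jv_j$ that is closed under complex conjugation, and write $v_{\bar j}=\overline{v_j}$.

Columns are indexed by $\alpha=(\omega,c)$, with $\omega\in\frac{2\pi}T\mathbb Z$ and $1\le c\le k$. We put $\omega_\alpha=\omega$ and $\bar\alpha=(-\omega,c)$. To a path $F$ in $\mathbb R^{n\times k}$ associate the matrix
$$Y[F]_{j\alpha}=\frac1{\sqrt{nT}}\int_0^Te^{\mathrm i(\lambda_j-\omega)t}(v_j^*F_t)_c\,dt,\qquad\text{so that}\quad\|Y[F]\|^2=\frac1n\int_0^T\|F_t\|^2dt.$$
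By Parseval's identity, $A$ is unitarily equivalent to $YY^*$, where $Y=Y[\tilde P/\sigma]$.

We study $\Phi(X)=\frac1n\operatorname{tr}(1+\zeta XX^*)^{-1}$. Interlacing and differentiation give, respectively,
$$|\Phi(X)-\Phi(X')|\le\frac{\operatorname{rank}(X-X')}n,\qquad|\Phi(X)-\Phi(X')|\le\sqrt{\zeta/n}\,\|X-X'\|.\tag{5}$$

Let $V$ be a stationary $n\times k$ Ornstein–Uhlenbeck process, $dV=-\epsilon V\,dt+d\beta$, where $\beta$ is a standard Brownian motion. We take $\epsilon=\gamma_n$ if $\gamma>0$, and a small fixed $\epsilon>0$ if $\gamma=0$. Below, the symbols $O$ and $o$ may depend on $\epsilon$, but the constants $C$ do not. Define
$$W_{j\alpha}=\frac1{\sqrt{nT}\,(\epsilon+\mathrm i(\omega-\lambda_j))}\int_0^Te^{\mathrm i(\lambda_j-\omega)t}(v_j^*d\beta_t)_c .$$
This centred Gaussian matrix satisfies
$$\overline{W_{j\alpha}}=W_{\bar j\bar\alpha},\qquad\mathbb E\,W_{j\alpha}\overline{W_{l\alpha'}}=\delta_{jl}\delta_{\alpha\alpha'}\,K_\epsilon(\lambda_j-\omega_\alpha)/n.\tag{6}$$
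Integration by parts shows that the entries of $Y[V]-W$ are
$$\frac{(v_j^*(V_0-e^{\mathrm i\lambda_jT}V_T))_c}{\sqrt{nT}\,(\epsilon+\mathrm i(\omega-\lambda_j))}.$$
Summing their variances gives
$$\mathbb E\|Y[V]-W\|^2=O(k)=o(n).\tag{7}$$

**Proposition 3.** *On a suitable probability space, $Y=W+Z+\Delta$, where $Z$ is square integrable and independent of $W$, and $\mathbb E\|\Delta\|^2=o(n)$. If $\gamma>0$, one can take $Z=0$.*

*Proof.* By (7), it suffices to find a path $F$ independent of $V$ such that
$$\int_0^T\mathbb E\|\tilde P_t/\sigma-V_t-F_t\|^2dt=o(n^2).\tag{8}$$
From (2), $\tilde P_t/\sigma=e^{-\gamma_nt}P_0/\sigma+G_t-I_t$, where
$$G_t=\int_0^te^{-\gamma_n(t-s)}dB_s,\qquad I_t=\int_0^te^{-\gamma_n(t-s)}\Gamma(\tilde P_s)\,dB_s.$$
By (3), $\mathbb E\|I_t\|^2\le Ck^2/\gamma_n$. If $\gamma>0$, take $\beta=B$ and $F=0$. The left side of (8) is then $O(nk)$.

Now let $\gamma=0$. Since $nkT=O(n^2)$, we may discard terms whose mean square, averaged over $[0,T]$, is $o(nk)$. Put $L=\min(T,1/\gamma_n)^{1/2}$, so that $L\to\infty$, $\gamma_nL\to0$ and $L/T\to0$. Write $\underline s=L\lfloor s/L\rfloor$, and let $\mathcal S_s$ be the $\sigma$-field generated by $P_0,B_L,B_{2L},\dots,B_{\underline s}$.

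*The term $I_t$.* The matrix $\tilde P_{\underline s}$ differs from the $\mathcal S_s$-measurable matrix
$$e^{-\gamma_n\underline s}P_0+\sigma\int_0^{\underline s}e^{-\gamma_n(\underline s-\underline u)}dB_u$$
by a mean square of at most $C\sigma^2\gamma_n^{-1}\big(nk(\gamma_nL)^2+k^2\big)=o(k)$. Also, (1) gives $\mathbb E\|\tilde P_s-\tilde P_{\underline s}\|^2\le2k\gamma_nL$.

Hence $\hat P_s=\mathbb E[\tilde P_{\underline s}\mid\mathcal S_s]$ satisfies $\mathbb E\|\tilde P_s-\hat P_s\|^2=o(k)$ uniformly in $s$. This process is adapted, piecewise constant, and of operator norm at most 1. By (3) and Itô's isometry, $I_t$ differs from the $\mathcal S_T$-measurable matrix
$$\int_0^{\underline t}e^{-\gamma_n(t-\underline s)}\Gamma(\hat P_s)\,dB_s$$
by a mean square of at most $Ck^2L+o(k^2T)=o(nk)$.

*The term $G_t$.* Let $U,U'$ be independent stationary Ornstein–Uhlenbeck processes of rate $\epsilon$, independent of $P_0$. We may realise $B$ as
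$$B_t=U_t-U_0+\epsilon\int_0^tU'_s\,ds.$$
Indeed, the two parts have stationary increments, with variances $(1-e^{-\epsilon t})/\epsilon$ and $t-(1-e^{-\epsilon t})/\epsilon$ per entry.

Let $\mathcal G$ be generated by $P_0$, $U'$ and $U_0,U_L,U_{2L},\dots$ It contains $\mathcal S_T$. Up to a $\mathcal G$-measurable term,
$$G_t=U_t-\gamma_n\int_0^te^{-\gamma_n(t-s)}U_s\,ds.$$
The spectral density $K_\epsilon$ of $U$ is at most $\epsilon^{-2}$. So the last term has variance at most $\gamma_n/(2\epsilon^2)$ per entry, and can be discarded.

Finally, $U-\mathbb E[U\mid\mathcal G]$ is independent of $\mathcal G$. Add to it an independent copy of $\mathbb E[U\mid\mathcal G]$, and call the result $V$. Then $V$ has the law of $U$ and is independent of $\mathcal G$. By the Markov property, each entry of $\mathbb E[U_t\mid\mathcal G]$ has variance $O(e^{-2\epsilon\operatorname{dist}(t,L\mathbb Z)})$, whose time average tends to zero. So $U-V$ can be discarded too. Collecting the $\mathcal G$-measurable terms in $F$ proves (8). ∎

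### C. Localisation in frequency

When $\gamma=0$, the matrix $Z$ is very large and is not Gaussian. We only need to know where its entries lie. Partition $\mathbb R$ into intervals of length $\eta=\epsilon^{1/4}$, called bins. A matrix is *block diagonal* if its $(j,\alpha)$ entry vanishes unless $\lambda_j$ and $\omega_\alpha$ lie in the same bin. Let $Z^\circ$ be the block diagonal part of $Z$.

**Proposition 4.** *If $\gamma=0$, then $\limsup_n\mathbb E|\Phi(Y)-\Phi(W+Z^\circ)|\le C\epsilon^{1/4}$.*

*Proof.* Put $\delta=\epsilon^{1/2}$ and $\ell=\lceil\sqrt{T\log(1/\gamma_n)}\,\rceil$. By (H), $\ell=o(T)$ and $\ell/\log(1/\gamma_n)\to\infty$.

Identify functions on $[0,T]$ with their Fourier coefficients. For a bin $J$ with centre $\omega_J$, let $\mathcal L_J$ be the orthogonal projection onto the sequences that vanish on $J$ and are orthogonal to the $\ell$ sequences
$$\mathbf 1_{\omega\notin J}\,(\omega-\omega_J)^{-i},\qquad1\le i\le\ell.$$
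The coefficients of $e_\nu(t)=e^{\mathrm i\nu t}$ are proportional to $1/(\omega-\nu)$. We use the multipole expansion [13]
$$\frac1{\omega-\nu}=\sum_{i=1}^{\ell}\frac{(\nu-\omega_J)^{i-1}}{(\omega-\omega_J)^i}+\Big(\frac{\nu-\omega_J}{\omega-\omega_J}\Big)^{\ell}\frac1{\omega-\nu}.$$
It shows that, for $\nu\in J$ at distance at least $\delta$ from the ends of $J$,
$$\|\mathcal L_Je_\nu\|^2\le T(1-2\delta/\eta)^{2\ell}.\tag{9}$$
For all other $\nu$ we use $\|\mathcal L_Je_\nu\|^2\le T$.

Call row $j$ *interior* if $\lambda_j$ is at distance at least $2\delta$ from the ends of its bin $J(j)$. Let $\mathcal L$ apply $\mathcal L_{J(j)}$ to each of the $k$ components of every interior row, and set the other rows to zero. Only $O(1)$ bins contain a $\lambda_j$, and $k\ell=o(n)$. Counting the non-interior rows therefore gives
$$\operatorname{rank}(Z-Z^\circ-\mathcal LZ)\le\big(C\delta/\eta+o(1)\big)n.\tag{10}$$

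If the entries of a stationary path $F$ are uncorrelated processes with spectral density $f$, then
$$\mathbb E\|\mathcal LY[F]\|^2=\frac kn\sum_{j\ \rm interior}\int\|\mathcal L_{J(j)}e_{\lambda_j+u}\|^2f(u)\,\frac{du}{2\pi}.$$
By (1), $f=\frac{n-1}nK_{\gamma_n}$ for $\tilde P/\sigma$, while $f=K_\epsilon$ for $V$. The first density minus the second is at most $\min(\gamma_n^{-2},\epsilon^2u^{-4})$. Using (9) for $|u|\le\delta$, we obtain
$$\mathbb E\|\mathcal LY\|^2\le\mathbb E\|\mathcal LY[V]\|^2+kT\epsilon^2\delta^{-3}+kT\gamma_n^{-2}(1-2\delta/\eta)^{2\ell}.$$
The last term is $o(n)$, and $\mathbb E\|Y[V]\|^2=O(n)$. In particular $\mathbb E\|\mathcal LY\|^2=O(n)$. Proposition 3 then gives
$$\mathbb E\|\mathcal LY\|^2=\mathbb E\|\mathcal LW\|^2+\mathbb E\|\mathcal LZ\|^2+o(n).$$
With (7), this yields $\mathbb E\|\mathcal LZ\|^2\le(\tau\epsilon^{1/2}+o(1))n$. Combine this bound with (10) and (5). ∎

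### D. Passage to the limit

The next proof uses Gaussian integration by parts and the Gaussian Poincaré inequality, in the manner of [14]. Its estimates do not depend on the size of the block diagonal term.

**Proposition 5.** *If $\gamma>0$, then $\mathbb E|\Phi(W)-\int r_\zeta|\to0$. If $\gamma=0$, then*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\ \sup_Z\ \mathbb E\Big|\Phi(W+Z)-\int r_\zeta\Big|=0,$$
*where $Z$ ranges over the deterministic block diagonal Hilbert–Schmidt matrices.*

*Proof.* Let $X=W+Z$, with $Z=0$ if $\gamma>0$, and set
$$R=(1+\zeta XX^*)^{-1},\qquad S=(1+\zeta X^*X)^{-1},\qquad N=\zeta X^*R=\zeta SX^*.$$
Then $XN=1-R$, $NX=1-S$ and $\|N\|^2\le\zeta n/4$. The differentials are
$$dN=\zeta S\,dX^*R-N\,dX\,N,\qquad dS=-N\,dX\,S-S\,dX^*N^*.$$
Introduce the measures
$$\rho_n=\frac1n\sum_j\delta_{\lambda_j},\quad\theta_n=\frac1n\sum_\alpha\delta_{\omega_\alpha},\quad r_n=\frac1n\sum_j\mathbb ER_{jj}\,\delta_{\lambda_j},\quad s_n=\frac1n\sum_\alpha\mathbb ES_{\alpha\alpha}\,\delta_{\omega_\alpha},$$
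and $\pi_n(d\lambda,d\omega)=\zeta K_\epsilon(\lambda-\omega)\,r_n(d\lambda)s_n(d\omega)$. Note that $\theta_n\to\theta\,d\omega$ vaguely. All the errors below are uniform in $Z$.

*Step 1: balance equations.* For bounded weights $g_\alpha$, the sum $\sum_\alpha g_\alpha(1-S_{\alpha\alpha})$ is an $O(\sqrt n)$-Lipschitz function of $X$, and so is $\operatorname{tr}R$. The matrix $W$ is an $O(n^{-1/2})$-Lipschitz function of a standard Gaussian sequence. By the Poincaré inequality, both quantities have variance $O(1)$.

Integration by parts and (6) give
$$\mathbb E[W_{j\alpha}N_{\alpha j}]=\frac{K_\epsilon(\lambda_j-\omega_\alpha)}n\,\mathbb E\big[\zeta S_{\alpha\alpha}R_{jj}-N_{\alpha\bar j}N_{\bar\alpha j}\big].$$
The terms containing $N_{\alpha\bar j}N_{\bar\alpha j}$ have absolute sum $O(1)$, by the bound on $\|N\|$. The variance bound lets us factorise the others. Hence, for bounded $g$,
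$$\frac1n\sum_{j,\alpha}g(\lambda_j,\omega_\alpha)\,\mathbb E[W_{j\alpha}N_{\alpha j}]=\int g\,d\pi_n+O(1/n).$$

Now $1-R_{jj}=\sum_\alpha X_{j\alpha}N_{\alpha j}$ and $1-S_{\alpha\alpha}=\sum_jX_{j\alpha}N_{\alpha j}$. If $Z=0$, we get, for bounded $h$,
$$\int h\,d(\rho_n-r_n)=\int h(\lambda)\,d\pi_n+o(1),\qquad\int h\,d(\theta_n-s_n)=\int h(\omega)\,d\pi_n+o(1).\tag{11}$$
If $Z$ is block diagonal and $h$ is constant on each bin, the contribution of $Z$ cancels in the difference:
$$\int h\,d(\rho_n-r_n)-\int h\,d(\theta_n-s_n)=\int\big(h(\lambda)-h(\omega)\big)\,d\pi_n+o(1).\tag{12}$$

*Step 2: the mass of $\pi_n$ is at most $1+o(1)$.* Fix $j$ and let $I=\{j,\bar j\}$. The rows $W_I$ are independent of the other rows. Let $S^{(I)}$ be defined like $S$, with the rows in $I$ removed. The Schur complement formula gives
$$R_{II}=(1+\zeta X_IS^{(I)}X_I^*)^{-1}.$$
Let $\Pi$ be the orthogonal projection onto the kernel of $Z_I(S^{(I)})^{1/2}$, and put $S'=(S^{(I)})^{1/2}\Pi(S^{(I)})^{1/2}$. Then
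$$X_IS^{(I)}X_I^*\ge X_IS'X_I^*=W_IS'W_I^*.$$

The operator $S'$ is independent of $W_I$ and satisfies $0\le S'\le1$. It differs from $S$ by an operator of rank at most 4 and norm at most 1. Given $S'$, the entries of $W_IS'W_I^*$ are Gaussian quadratic forms with variance $O(1/n)$, and their means are given by (6). Together with Step 1, this shows that
$$W_IS'W_I^*=\operatorname{diag}(\kappa_l)_{l\in I}+O(n^{-1/2})\ \text{ in }L^2,\qquad\kappa_l=(K_\epsilon*s_n)(\lambda_l)=O(1).$$
Therefore $\mathbb ER_{jj}\le(1+\zeta\kappa_j)^{-1}+O(n^{-1/2})$. The mass of $\pi_n$ is $\frac1n\sum_j\zeta\kappa_j\,\mathbb ER_{jj}$, so it is at most $1+o(1)$.

*Step 3: identification of the limit.* We have $\mathbb E\Phi(X)=r_n(\mathbb R)$ and $\operatorname{Var}\Phi(X)=O(n^{-2})$. Along subsequences, $r_n$ and $s_n$ converge vaguely to densities with $0\le r\le\rho$ and $0\le s\le\theta$. The $r_n$ have a common compact support, and the tails of $\pi_n$ are uniformly small because $K_\epsilon(u)\le u^{-2}$. It suffices to show that $(r,s)$ solves (4). For $\gamma>0$, this is the limit of (11).

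For $\gamma=0$, suppose the claim fails. Choose a sequence of counterexamples with $\epsilon\to0$, and with $n$ growing fast enough that all the errors above tend to zero. By Step 2,
$$\zeta\iint K_0(\lambda-\omega)r(\lambda)s(\omega)\,d\lambda\,d\omega\le1.$$
But $K_0*s$ is infinite at every Lebesgue point of $s$ where $s>0$. Hence $rs=0$ almost everywhere.

Let $h$ be Lipschitz with compact support. It is uniformly within $C\eta$ of a function that is constant on bins, so (12) holds for $h$, by Step 2. The region $|\lambda-\omega|\le u$ contributes at most $Cu$ to its right side, again by Step 2. We can thus pass to the limit and then let $u\to0$. With the convention $0\cdot\infty=0$, this gives
$$\rho-\theta=r(1+\zeta K_0*s)-s(1+\zeta K_0*r)\qquad\text{a.e.}$$
The two terms on the right are non-negative and are never both positive. They must therefore equal $(\rho-\theta)_+$ and $(\theta-\rho)_+$. This is (4), and Proposition 2 gives a contradiction. ∎

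**Theorem 1.** *Under the assumptions of this section, $\frac1n\sum_j\delta_{a_j}$ converges in probability, weakly on $[0,\infty]$, to a deterministic probability measure. Its restriction $\mu$ to $[0,\infty)$ has mass $\int p$ and is determined by*
$$\int\frac{\mu(da)}{1+\zeta a}=\int r_\zeta(\lambda)\,d\lambda,\qquad\zeta>0.\tag{13}$$
*In particular, when $\gamma=0$, the limit has all its mass at infinity if and only if $\tau\ge2\pi\max\rho$.*

*Proof.* If $\gamma>0$, Propositions 3 and 5 and inequality (5) give $\Phi(Y)\to\int r_\zeta$ in $L^1$. If $\gamma=0$, apply Proposition 5 conditionally on $Z^\circ$, which is independent of $W$. Then use Proposition 4 and let $\epsilon\to0$ to reach the same conclusion.

The constants and the functions $a\mapsto1/(1+\zeta a)$ span a dense subspace of $C[0,\infty]$. This proves the convergence and (13). The mass is obtained by letting $\zeta\to0$. ∎

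## V. The optimal error

We return to the Gaussian velocity of Section III. From now on, $\rho$ is the semicircle density.

### A. Limit of the error

**Theorem 2.** *Under (H), with $\mu$ defined by (4) and (13),*
$$\mathcal E_n\longrightarrow\mathcal E(\tau,\gamma)=\iint\frac{\mu(da)\,\mu(db)}{1+a+b}.$$
*If $\gamma>0$, this limit is positive for every $\tau$.*

*Proof.* Apply Theorem 1 conditionally on $x$. The function $1/(1+a+b)$ is bounded and continuous on $[0,\infty]^2$, and vanishes when either argument is infinite. Proposition 1 and $k/n\to0$ give the limit. If $\gamma>0$, then $\mu$ has mass 1, so the integral is positive. ∎

### B. The threshold for vanishing noise

Let $\gamma=0$ and $\tau<2$. The mass of $\mu$ is the area of the semicircle above the level $\theta$:
$$m(\tau)=\int(\rho-\theta)_+=\frac2\pi\arccos\frac\tau2-\frac{\tau\sqrt{4-\tau^2}}{2\pi}.$$

**Theorem 3.** *Assume (H) with $\gamma=0$. Then $\mathcal E_n\to0$ if and only if $\tau\ge2$. For $\tau<2$ we have $0<\mathcal E(\tau,0)<m(\tau)^2$, and*
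$$\mathcal E(\tau,0)\sim\frac{m(\tau)^2}2\sim\frac8{9\pi^2}(2-\tau)^3\qquad\text{as }\tau\uparrow2.$$

*Proof.* Since $\max\rho=1/\pi$, the measure $\mu$ is zero exactly when $\tau\ge2$. For $\tau<2$, we have $s_\zeta>0$ on $\{q>0\}$, so $\int r_\zeta<m(\tau)$. Thus $\mu$ is not concentrated at 0, and the two strict inequalities follow.

Let $\tau\uparrow2$, with $\zeta$ fixed. The function $p$ is supported on $[-\lambda_\tau,\lambda_\tau]$, where $\lambda_\tau=\sqrt{4-\tau^2}\to0$. Since $r_\zeta\le p$, we have $K_0*r_\zeta(\omega)\to0$ for each $\omega\ne0$. Therefore $s_\zeta(\omega)\to1/\pi-\rho(\omega)$.

Fix $|y|<1$. Where $s_\zeta(\omega)>0$, we have $|\omega-y\lambda_\tau|\ge(1-|y|)|\omega|$ and $s_\zeta(\omega)\le1/\pi-\rho(\omega)\le C\min(1,\omega^2)$. Dominated convergence and an integration by parts give
$$K_0*s_\zeta(y\lambda_\tau)\longrightarrow\int_{\mathbb R}\frac{1/\pi-\rho(\omega)}{\omega^2}\,d\omega=\frac1{2\pi}\int_{-2}^2\frac{d\omega}{\sqrt{4-\omega^2}}=\frac12 .$$

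Expanding the formula for $m$ gives $m(\tau)\sim\frac4{3\pi}(2-\tau)^{3/2}$. Since $p\le C\lambda_\tau^2$, the probability densities $y\mapsto\lambda_\tau p(y\lambda_\tau)/m(\tau)$ on $(-1,1)$ are uniformly bounded. Hence
$$\frac1{m(\tau)}\int r_\zeta\longrightarrow\frac1{1+\zeta/2}.$$
By (13), $\mu/m(\tau)$ tends to the point mass at $1/2$. So $\mathcal E(\tau,0)/m(\tau)^2\to1/2$. ∎

At the value $\tau=\pi/2$ suggested by counting degrees of freedom, $m(\tau)\approx0.115$. So more than a tenth of the eigenvalues of $A$ still do not diverge. The factor $1/2$ in Theorem 3 shows that these eigenvalues are not negligible either. Near the threshold, they carry enough information to halve the error $m(\tau)^2$ that would remain if they were zero.

## VI. Special case of exponentially small noise

We now drop the last condition in (H), and show that its scale cannot be improved.

**Theorem 4.** *Assume $k/n\to0$ and $kT/n\to\tau\in(0,\infty)$. There is a constant $C_\tau$ such that, for every $M>0$, if $\gamma_n\le e^{-MT}$ for all large $n$, then*
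$$\limsup_n\mathcal E_n\le C_\tau/M^2.$$
*In particular, if $\log(1/\gamma_n)/T\to\infty$, then $\mathcal E_n\to0$ for every $\tau>0$.*

*Proof.* Since $\mathcal E_n\le1$, we may assume that $M$ is large. Let $\ell=\lfloor n/k\rfloor$, so that $\ell/T\to1/\tau$, and consider the Krylov matrix $\mathcal K=[P_0,xP_0,\dots,x^{\ell-1}P_0]$.

*A determinant bound.* Orthogonalise $\mathcal K$ block by block, as in [15] for $k=1$. At step $j$, apply $x$ to the latest orthonormal block and project onto the orthogonal complement of the first $j$ blocks. By orthogonal invariance, this gives an $(n-jk)\times k$ matrix $G_j$ with independent $N(0,1/n)$ entries, independent of the earlier steps. Hence
$$\det\mathcal K^\top\mathcal K=\prod_{j=1}^{\ell-1}\det(G_j^\top G_j)^{\ell-j}.$$
By Bartlett's decomposition, this is a product of independent variables $\chi^2_\nu/n$, with distinct $\nu\in\{1,\dots,n\}$ and exponents at most $\ell$. Since $\mathbb E(\chi_\nu^2/n)^{-1/4}\le C(n/\nu)^{1/4}$, Jensen's inequality gives $\mathbb E(\det\mathcal K^\top\mathcal K)^{-1/(4\ell)}\le e^{Cn}$. So, with probability tending to one,
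$$\det\mathcal K^\top\mathcal K\ge e^{-Cn\ell},\qquad\|x\|_{\rm op}\le3,\qquad\|\mathcal K\|_{\rm op}\le3^\ell.\tag{14}$$

*The noise-free trajectory.* Work on the event (14). Let $D$ be the number of eigenvalues of $\int_0^Te^{tx}P_0P_0^\top e^{-tx}dt$ below $e^{-MT/2}$. Let $v$ be a unit vector in the span of the corresponding eigenvectors.

The entire function $\phi(t)=v^\top e^{tx}P_0$ satisfies $\|\phi(t)\|\le e^{3|t|}$ and is 3-Lipschitz on $\mathbb R$. Since $\int_0^T\|\phi\|^2\le e^{-MT/2}$, we get $\|\phi\|\le3e^{-MT/6}$ on $[0,T]$.

Apply the two-constants theorem to the subharmonic function $\log\|\phi\|$, on the disc of radius $2T$ slit along $[0,T]$. It gives $\|\phi(t)\|\le3e^{(6-cM)T}$ for $|t|\le T$, with an absolute constant $c>0$. Cauchy's estimates for the derivatives of order less than $\ell$ at 0 then give
$$\|\mathcal K^\top v\|\le e^{(C_\tau-cM)T}.$$
Since $n-k\ell<k$, at least $D-k$ of the $k\ell$ singular values of $\mathcal K$ obey this bound. Comparing with (14), we find $D\le k+C_\tau n/M$.

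*The noise.* Write $Y=Y[P_0/\sigma]+Y[(\tilde P-P_0)/\sigma]$. Since $n\sigma^2\le4\gamma_n$, all but $D$ singular values of the first term are at least $e^{MT/4}/2$. By (1), the second term has mean square norm at most $kT^2/2$. So the expected number of its singular values above $T$ is at most $k/2$.

By Weyl's inequality, with probability tending to one, all but $(C_\tau/M+o(1))n$ eigenvalues of $A$ exceed $(e^{MT/4}/2-T)^2$. This quantity tends to infinity, and Proposition 1 completes the proof. ∎

## VII. Conclusion

For a constant Gaussian angular velocity observed through $k=o(n)$ columns, we obtained the limit of the optimal relative error on the time scale $n/k$. When the noise vanishes at a subexponential rate, the velocity is recovered exactly when $kT/n$ tends to a value of at least 2, and the limiting error follows a cubic law below that value. The threshold is set by the densest part of the spectrum of the velocity, not by its total bandwidth. We have not determined the threshold when $\log(1/\gamma_n)$ is proportional to $T$, where Theorem 4 gives only an upper bound on the error. The cases of $k$ proportional to $n$ and of a time-varying velocity are also left open.

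## References

[1] J. Boulanger, S. Said, N. Le Bihan and J. H. Manton, "Filtering from observations on Stiefel manifolds," arXiv:1409.7442, 2014.

[2] S. Said and J. H. Manton, "On filtering with observation in a manifold: reduction to a classical filtering problem," *SIAM J. Control Optim.*, vol. 51, 2013.

[3] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed. Springer, 2001.

[4] J.-L. Figueras, A. Persson and L. Viitasaari, "Extended Kalman filtering on Stiefel manifolds," arXiv:2511.02682, 2025.

[5] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: towards a sharp analysis of linear system identification," arXiv:1802.08334, 2018.

[6] M. Costa, K. Hoshisashi, F. Morone, T. Rogers and P. Barucca, "Fundamental limits of stability inference in high-dimensional complex systems," arXiv:2606.23644, 2026.

[7] H. Liu, A. Aue and D. Paul, "On the Marčenko–Pastur law for linear time series," *Ann. Statist.*, vol. 43, pp. 675–712, 2015.

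[8] W. Hachem, P. Loubaton and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

[9] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[10] M. De Cock, M. Fannes and P. Spincemaille, "Quantum dynamics and Gram's matrix," arXiv:math-ph/9901009, 1999.

[11] M. R. Douglas and V. A. Kazakov, "Large N phase transition in continuum QCD₂," *Phys. Lett. B*, vol. 319, 1993.

[12] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[13] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[14] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

[15] I. Dumitriu and P. J. Forrester, "Tridiagonal realization of the antisymmetric Gaussian β-ensemble," *J. Math. Phys.*, vol. 51, 2010.
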